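# Sharp leverage thresholds for randomized sketching algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast sketches are often treated as though they were Gaussian. Ahfock, Astle and Richardson justified this in fixed dimension when the largest leverage score tends to zero, and suggested that the same condition might suffice when the dimension $d$ grows with the sketch size. We determine the limiting distortion of the Clarkson-Woodruff sketch for every sequence of datasets satisfying their condition. It is an explicit function of the leverage scores, and it need not be the Gaussian value. In the worst case, the top of the spectrum leaves its Gaussian limit at leverage of order $1/\log d$, and the bottom at order $1/\sqrt{\log d}$. We find both constants, and the limits beyond both thresholds. This gives, with sharp constants, the number of nonzeros per column that a sparse sketch needs to match a Gaussian sketch on every subspace. For the Hadamard sketch the threshold is a power of $d$, and we find the exponent.

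## 1 Introduction

A sketching algorithm replaces an $n\times d$ dataset $A$ by $SA$, where $S$ is a random $k\times n$ matrix. Gaussian sketches can be analysed precisely but are slow to apply. Sparse and structured sketches are fast, but their guarantees usually contain unspecified constants. It is therefore useful to know when the Gaussian predictions apply to them.

Ahfock, Astle and Richardson (2022) used the Tracy-Widom law to approximate two quantities for the Gaussian sketch: the probability of obtaining a subspace embedding, and the probability that a preconditioned iteration converges. They showed that the Clarkson-Woodruff and Hadamard sketches behave like the Gaussian sketch when $k$ and $d$ are fixed and the largest leverage score vanishes. They left open whether this condition is enough when $d$ and $k$ grow together.

Our main result gives the limiting distortion of the Clarkson-Woodruff sketch under that condition alone (Theorem 1). The distortion depends on the data through one number, the total leverage received by the most heavily loaded row of the sketch. This yields a necessary and sufficient condition for the Gaussian prediction to be correct. We then find the worst-case limit of the smallest singular value, which governs iterative algorithms and tolerates much more leverage (Theorem 2). The Hadamard sketch tolerates much less (Theorem 3).

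Using $\zeta$ nonzeros per column acts like dividing the leverage scores by $\zeta$. The first two theorems therefore also describe sparse sketches of arbitrary data. For example, when $k=2d$, the whole spectrum stays within its Gaussian limits on every subspace once $\zeta$ exceeds about $2.80\log d$. For the lower limit alone, about $0.80\sqrt{\log d}$ suffices. Neither threshold can be lowered.

## 2 Sketching

### 2.1 Data-oblivious sketches

- The *Clarkson-Woodruff sketch* has one random sign in a uniformly chosen position of each column, independently over columns (Clarkson and Woodruff, 2013).
- The *sparse sketch of depth $\zeta$* stacks $\zeta$ independent Clarkson-Woodruff blocks of $k/\zeta$ rows, and divides by $\sqrt\zeta$ (Kane and Nelson, 2014). It is also called SparseStack. Depth one is the Clarkson-Woodruff sketch.
- The *Hadamard sketch* is $\Phi HD/\sqrt k$, where $H$ is a Hadamard matrix, $D$ is a diagonal matrix of independent signs, and $\Phi$ samples $k$ rows uniformly with replacement.

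Throughout, $A$ has rank $d$ and
$$d\to\infty,\qquad d/k\to\alpha\in(0,1),\qquad \zeta\le(\log d)^{O(1)}.$$
There is no restriction on $n$. We write $o(1)$ for a quantity that tends to zero in probability, in operator norm if it is a matrix.

Let the columns of $U$ be an orthonormal basis for the range of $A$. The leverage scores are the squared row norms of $U$. For a sparse sketch, list each nonzero row of $U/\sqrt\zeta$ once per block, and call the resulting vectors $u_i$. Then $\sum_i u_iu_i^T=I$ and
$$X=SU=\sum_i s_i\,e_{h(i)}u_i^T. \tag{1}$$
The signs $s_i$ and the *buckets* $h(i)$ are independent, and $h(i)$ is uniform on its block. Put $\ell_i=\|u_i\|^2$ and $\ell=\max_i\ell_i$.

**Assumption 1.** $\ell\to0$.

For $\zeta=1$ this is the assumption of Ahfock et al. If $\zeta\to\infty$, it holds for all data. A useful example is the *replicated identity*, in which $U$ consists of $R$ copies of $I_d/\sqrt R$, possibly padded with zeros. Here $\ell_i=1/(R\zeta)$, and $R=1$ gives a coordinate subspace.

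### 2.2 Operating characteristics

Let $\lambda_{\max}$ and $\lambda_{\min}$ be the extreme eigenvalues of $X^TX$. The sketch is an *$\epsilon$-subspace embedding* if both lie in $[1-\epsilon,1+\epsilon]$. The least-squares iteration
$$\beta^{(t+1)}=\beta^{(t)}+(A^TS^TSA)^{-1}A^T(y-A\beta^{(t)})$$
converges from every starting point exactly when $\lambda_{\min}>1/2$.

For the Gaussian sketch, the two eigenvalues tend to $(1\pm\sqrt\alpha)^2$. The Tracy-Widom approximation to the embedding probability accordingly tends to one for $\epsilon>2\sqrt\alpha+\alpha$, and to zero for $\epsilon<2\sqrt\alpha+\alpha$.

### 2.3 Existing bounds

Bourgain, Dirksen and Nelson (2015) and Cartis, Fiala and Shao (2021) gave embedding guarantees under small leverage. The universality theorem of Brailovskaya and van Handel (2024), applied to sketching by Chenakkod et al. (2024), gives the Gaussian limits when $\ell\log^4d\to0$.

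For arbitrary data, Nelson and Nguyên (2013) conjectured that $k=O(d/\epsilon^2)$ and $\zeta=O(\log d/\epsilon)$ suffice; see Heidary (2026) for a proof. Beretta et al. (2026) showed that depth $O(\sqrt{\log d})$ keeps $\lambda_{\min}$ away from zero, with a nearly matching lower bound. These results identify orders of magnitude. Our concern is the limits themselves.

Outliers caused by large degrees are known for sparse matrices with independent entries (Alt, Ducatez and Knowles, 2021; Tikhomirov and Youssef, 2021; Dumitriu et al., 2025). The same mechanism underlies Theorem 1. For general $U$, however, the matrix (1) is dense with dependent entries, and there is no sparse graph to explore.

## 3 Sparse sketches

### 3.1 Embedding probability

Define
$$\theta=\min_{t>0}\frac{\log k+\kappa(t)}{t},\qquad \kappa(t)=\frac1k\sum_i\left(e^{t\ell_i}-1\right). \tag{2}$$
This number can be computed from the leverage scores before sketching. It predicts the largest of the *loads* $L_a=\sum_{i:h(i)=a}\ell_i$. Set
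$$\Lambda_+(x)=1+\alpha+r_++\frac{\alpha}{r_+},\qquad r_+=r_+(x)=\max(\sqrt\alpha,\ x-\alpha).$$
The function $\Lambda_+$ equals $(1+\sqrt\alpha)^2$ for $x\le\alpha+\sqrt\alpha$, and is strictly increasing afterwards.

**Theorem 1.** *For a sparse sketch and any sequence of datasets satisfying Assumption 1,*
$$\lambda_{\max}=(1+o(1))\,\Lambda_+(\theta).$$
*If $\theta$ is bounded, then also $\lambda_{\min}=(1-\sqrt\alpha)^2+o(1)$. Hence the embedding probability tends to one if $\limsup\Lambda_+(\theta)<1+\epsilon$, and to zero if $\liminf\Lambda_+(\theta)>1+\epsilon$.*

All three theorems are proved in the supplementary material. Comparison with Section 2.2 gives the following.

**Corollary 1.** *Under Assumption 1, the error of the Tracy-Widom approximation to the embedding probability tends to zero for every fixed $\epsilon\ne2\sqrt\alpha+\alpha$ if and only if $\limsup\theta\le\alpha+\sqrt\alpha$.*

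To describe the worst case, let
$$\phi(x)=x\log(x/\alpha)-x+\alpha,$$
and let $\vartheta(b)\ge\alpha$ solve $\phi(\vartheta)=b$. Convexity gives $e^{t\ell_i}-1\le(\ell_i/\ell)(e^{t\ell}-1)$, with equality for the replicated identity. Also $\min_{\mu>0}\{b+\alpha(e^\mu-1)\}/\mu=\vartheta(b)$ for $b>0$. Substituting in (2) gives the next result.

**Corollary 2.** *(i) If $\ell\log d\to b<\infty$, then $\lambda_{\max}\le\Lambda_+(\vartheta(b))+o(1)$, with equality for the replicated identity. The bound is the Gaussian limit exactly when*
$$b\le b_+:=(\alpha+\sqrt\alpha)\log(1+\alpha^{-1/2})-\sqrt\alpha.$$

*(ii) Fix $\epsilon>2\sqrt\alpha+\alpha$, and let $r_\epsilon$ be the larger root of $r+\alpha/r=\epsilon-\alpha$. Suppose $\zeta/\log d\to c\in(0,\infty)$. If $c>1/\phi(\alpha+r_\epsilon)$, the embedding probability tends to one uniformly over all datasets. If $c<1/\phi(\alpha+r_\epsilon)$, it tends to zero for a coordinate subspace.*

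Part (i) shows that Assumption 1 is not sufficient in growing dimension. Part (ii) gives the exact constant in the Nelson-Nguyên sparsity bound for this sketch, at each fixed $\alpha$ and $\epsilon$.

### 3.2 Convergence probability

One overloaded bucket can raise $\lambda_{\max}$. To lower $\lambda_{\min}$, a direction in the data must be sent largely to overloaded buckets, which is a much rarer event. For $x\ge\alpha$, set
$$\Lambda_-(x)=1+\alpha-r_--\frac{\alpha}{r_-},$$
where $r_-=r_-(x)$ is the larger of $\sqrt\alpha$ and the root in $[0,1)$ of $r^2/(1-r)=x-\alpha$. Put $\Lambda_-(\infty)=0$.

**Theorem 2.** *For a sparse sketch and any sequence of datasets with $\limsup\ell^2\log d\le b<\infty$,*
$$\Lambda_-(\vartheta(b))-o(1)\le\lambda_{\min}\le(1-\sqrt\alpha)^2+o(1).$$
*For the replicated identity with $\ell\to0$ and $\ell^2\log d\to b\in[0,\infty]$, we have $\lambda_{\min}=\Lambda_-(\vartheta(b))+o(1)$. This is the Gaussian limit exactly when*
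$$b\le b_-:=\phi\left(\alpha+\frac{\alpha}{1-\sqrt\alpha}\right).$$

Suppose $\zeta/\sqrt{\log d}\to c>0$. The iteration then converges with probability tending to one on every dataset if $\Lambda_-(\vartheta(c^{-2}))>1/2$. Under the reverse strict inequality, this probability tends to zero on a coordinate subspace.

## 4 Hadamard sketch

The Hadamard sketch can select the same transformed row several times. We show that nothing worse can happen. Here $\ell$ is the largest leverage score.

**Theorem 3.** *Suppose $\ell\le d^{-\gamma}$ for a fixed $\gamma>0$, and put $m=\lfloor1/\gamma\rfloor+1$. For the Hadamard sketch,*
$$(1-\sqrt\alpha)^2-o(1)\le\lambda_{\min}\le\lambda_{\max}\le\Lambda_+(m\alpha)+o(1).$$
*If $1/\gamma$ is not an integer, some sequence of datasets attains the upper bound. The critical exponent for Gaussian behaviour is therefore $\gamma_*=1/\lfloor1+\alpha^{-1/2}\rfloor$.*

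## 5 Application to the choice of sketch

Table 1 evaluates the thresholds. They are asymptotic, and convergence may be slow.

| $k/d$ | $b_+$ | $b_-$ | Depth for both limits | Depth for lower limit | $\gamma_*$ |
|---|---|---|---|---|---|
| 2 | 0.357 | 1.570 | $2.80\log d$ | $0.80\sqrt{\log d}$ | 1/2 |
| 4 | 0.324 | 0.324 | $3.09\log d$ | $1.76\sqrt{\log d}$ | 1/3 |
| 20 | 0.241 | 0.030 | $4.14\log d$ | $5.75\sqrt{\log d}$ | 1/5 |

*Table 1: Thresholds for matching the Gaussian sketch. The depths apply to arbitrary data.*

On a genetic dataset, Ahfock et al. found that the Clarkson-Woodruff distortion had a longer right tail than predicted. The discrepancy disappeared when the data were bootstrapped to ten times their size, an operation that should divide the leverage scores by roughly ten. Overloaded buckets are a possible explanation, although we have not examined those data.

## 6 Conclusion

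Under vanishing leverage, the statistic (2) determines the limiting distortion of a sparse sketch. The largest leverage at which the Gaussian distortion is guaranteed is logarithmically small for the Clarkson-Woodruff sketch, and polynomially small for the Hadamard sketch. This reverses the ranking suggested by their guarantees for unrestricted data.

Our theorems locate the extreme eigenvalues. They do not describe fluctuations on the $d^{-2/3}$ scale, and they do not cover bounded depth with nonvanishing leverage. We also do not claim that the condition of Theorem 3 is necessary for its bound on $\lambda_{\min}$.

# Supplementary Material

We write "whp" for "with probability tending to one".

## S1 Concentration inequalities

We use three standard results.

**(F)** A martingale starting at zero, with increments bounded by $\beta$ and total conditional variance at most $\sigma^2$, reaches absolute value $x$ with probability at most $2\{e\sigma^2/(\beta x)\}^{x/\beta}$ (Freedman, 1975).

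**(T)** If adapted symmetric matrices satisfy $\log\mathbb E[e^{Y_i}\mid\text{past}]\preceq C_i$ with $C_i$ deterministic, then $\mathbb E\operatorname{tr}\exp\sum Y_i\le\operatorname{tr}\exp\sum C_i$ (Tropp, 2011a).

**(C)** Take positive semidefinite $N\times N$ matrices of norm at most $\beta$, whose sum has norm at most $K$. The sum over a uniform subset containing a fraction $x<1$ of them has expected norm at most $(K+\beta\log N)/\log(1/x)$. This is the matrix Chernoff bound without replacement (Tropp, 2011b), with Laplace parameter $\beta^{-1}\log(1/x)$.

Suppose adapted scalars $y_i\ge0$ satisfy $\mathbb E[e^{y_i}\mid\text{past}]\le m$. Jensen's inequality gives $\mathbb E[e^{y_i\ell_i/\ell}\mid\text{past}]\le m^{\ell_i/\ell}$, so (T) yields
$$\mathbb E\operatorname{tr}\exp\Big(\ell^{-1}\sum_iy_iu_iu_i^T\Big)\le d\,m^{1/\ell}. \tag{S.1}$$
If $\Pr(h(i)\in\mathcal A\mid\text{past})\le q$ for a set $\mathcal A$, take $y_i=\log(1/q)\,1\{h(i)\in\mathcal A\}$ and $m=2$. With probability at least $1-d^{-2}$,
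$$\Big\|\sum_{h(i)\in\mathcal A}u_iu_i^T\Big\|\le\frac{1+3\ell\log d}{\log(1/q)}. \tag{S.2}$$

## S2 A resolvent martingale

Regard $e_a$ and $u_i$ as vectors in $\mathbb R^k\oplus\mathbb R^d$. Define
$$E_i=e_{h(i)}u_i^T+u_ie_{h(i)}^T,\qquad \mathbf X=\sum_is_iE_i=\begin{pmatrix}0&X\\X^T&0\end{pmatrix},\qquad \mathcal S(B)=\sum_iE_iBE_i.$$
On block diagonal matrices,
$$\mathcal S\big(\operatorname{diag}(c_a)\oplus B\big)=\operatorname{diag}\Big(\sum_{h(i)=a}u_i^TBu_i\Big)\oplus\sum_ic_{h(i)}u_iu_i^T. \tag{S.3}$$

The following proposition is the main tool. The expression $\Gamma^{-1}+\mathcal S(\Gamma)$ comes from Lehner's (1999) formula for free operators. The proof draws on the barrier method of Batson, Spielman and Srivastava (2012), and on the resolvent martingales of von Soosten and Warzel (2019).

**Proposition S.1.** *For each $K\ge1$ and $\tau\in(0,1)$ there are $\ell_0>0$ and $d_0$ with the following property. Let $d\ge d_0$ and $k\le Kd$. Suppose that:*

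- *$u_1,\dots,u_n$ are deterministic and nonzero, with $\sum u_iu_i^T\preceq I$ and $\ell_i=\|u_i\|^2\le\ell_0$;*
- *$h$ is independent of the signs, and $\Pr(h(i)=a\mid h(j),\,j\ne i)\le d^{-1/2}$ for all $i,a$;*
- *$\Gamma$ and $Q\succeq0$ are deterministic symmetric matrices with $\|\Gamma\|,\|\Gamma^{-1}\|,\|Q\|\le K$.*

*Let $\mathcal E$ be the event that*
$$\mathcal S(I)\preceq KI,\qquad \Gamma^{-1}Q\Gamma^{-1}-\mathcal S(Q)\succeq I/K.$$
*With probability at least $\Pr(\mathcal E)-\tau$, there is a symmetric matrix $M$ with the same inertia as $\Gamma$ such that*
$$\|M-(\Gamma^{-1}+\mathcal S(\Gamma)-\mathbf X)\|\le\tau,\qquad \max_{a\le k}|(M^{-1})_{aa}-\Gamma_{aa}|\le\tau.$$

*Proof.* Constants $C$ and $O(\cdot)$ depend only on $K$. We choose $\delta$ small, then $\ell_0$ small, then $d_0$ large. Put
$$V_i=\big(e_{h(i)},\ u_i/\sqrt{\ell_i}\big),\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
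The columns of $V_i$ are orthonormal, $E_i=\sqrt{\ell_i}\,V_iJV_i^T$, and $E_i^2=\ell_iV_iV_i^T$.

Process the indices in an independent uniformly random order $\pi$, and set
$$\rho_t=\frac{\|\sum_{j\ge t}E_{\pi(j)}^2\|}{n-t+1},\qquad \rho_t'=\frac{\|\sum_{j\ge t}u_{\pi(j)}u_{\pi(j)}^T\|}{n-t+1}\le\rho_t.$$
We update two symmetric matrices, starting from $G=\Gamma$ and $\dot G=Q$, and write $W=G^{-1}\dot GG^{-1}$. Step $t$, with $i=\pi(t)$, is *accepted* if the current matrices satisfy both:

(A) $W\succeq I/(2K)$, $\ \|G\|\le d^{1/10}$, and $\rho_1'+\dots+\rho_t'\le\log d$;

(B) $\|V_i^T(G-\Gamma)V_i\|\le\delta$ and $\|V_i^T(\dot G-Q)V_i\|\le\delta$.

A rejected step changes nothing. An accepted step sets
$$G^+=G+s_iGE_iG,\qquad \dot G^+=\dot G+s_i(\dot GE_iG+GE_i\dot G).$$
Acceptance does not depend on $s_i$, so both processes are martingales.

*Step 1: the inverse.* At an accepted step put $g=V_i^TGV_i$ and $\dot g=V_i^T\dot GV_i$. Both have norm at most $K+1$. For $0\le x\le1$,
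$$\det(G+xs_iGE_iG)=\det G\,\det(I+xs_i\sqrt{\ell_i}\,Jg)\ne0.$$
So $G$ keeps the inertia of $\Gamma$. Let
$$R=(J+s_i\sqrt{\ell_i}\,g)^{-1}=J-s_i\sqrt{\ell_i}\,JgJ+O(\ell_i).$$
Woodbury's identity gives the first formula below. Differentiating it with respect to $G$ in the direction $\dot G$ gives the second:
$$(G^+)^{-1}=G^{-1}-s_i\sqrt{\ell_i}\,V_iRV_i^T,\qquad W^+=W-\ell_iV_iR\dot gRV_i^T.$$
By (B), up to errors lying between $\pm C(\delta+\sqrt{\ell_0})E_i^2$,
$$(G^+)^{-1}-G^{-1}=-s_iE_i+E_i\Gamma E_i,\qquad W^+-W=-E_iQE_i. \tag{S.4}$$
Under (A), $\dot G=GWG\succeq0$. Hence $W$ never increases, and $W\preceq K^3I$. Whenever (A) holds, every vector $v$ satisfies
$$\|Gv\|^2\le2K\,v^T\dot Gv,\qquad \|\dot Gv\|\le Cd^{1/10}\|Gv\|. \tag{S.5}$$

*Step 2: quadratic forms.* Fix a unit vector $v$. Stop the martingales $v^T(G-\Gamma)v$ and $v^T(\dot G-Q)v$ when either exceeds $\delta/4$ in absolute value. At an accepted step before stopping, (S.5) gives $\|Gv\|\le C$. The Cauchy-Schwarz inequality for $\dot G$ gives $\|V_i^T\dot Gv\|\le C$. Both increments are therefore bounded by $C\sqrt{\ell_0}$.

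Let $\mathcal F_{t-1}$ record the indices, buckets and signs of the earlier steps. For $\mathcal F_{t-1}$-measurable vectors $x,y$, the assumption on $h$ gives
$$\mathbb E[(x^TE_{\pi(t)}y)^2\mid\mathcal F_{t-1}]\le4d^{-1/2}\rho_t'\,\|x\|^2\|y\|^2.$$
By (A) and (S.5), each total conditional variance is at most $Cd^{-3/10}\log d\le d^{-1/4}$. If $\ell_0$ is small enough, (F) shows that stopping occurs with probability at most $d^{-10}$.

For a fixed $i$, apply this to $u_i/\sqrt{\ell_i}$, to every $e_a$, and to every $(e_a+u_i/\sqrt{\ell_i})/\sqrt2$. By polarization, $i$ fails (B) with probability at most $(2k+1)d^{-10}$. Let $\mathcal B$ be the set of indices that fail (B). Orthogonality of martingale differences gives
$$\mathbb E\Big\|\sum_{i\in\mathcal B}s_iE_i\Big\|_F^2=2\,\mathbb E\sum_{i\in\mathcal B}\ell_i\le Cd^{-8}. \tag{S.6}$$

*Step 3: the norm.* In this step condition on $h$, and assume $\mathcal E$. Put $p=30$ and $\Psi=\operatorname{tr}(I+G^p)$. At an accepted step, the mean of $\Psi^+-\Psi$ over $s_i$ is a sum of boundedly many terms
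$$\operatorname{tr}(G^{m_1}E_i\cdots G^{m_j}E_i),\qquad j\ge2,\quad m_l\ge2,\quad \sum_l(m_l-2)=p-j.$$
Define a positive measure $\nu$ by $\int f\,d\nu=\operatorname{tr}[V_i^TG^2f(|G|)V_i]$. Its mass is at most $C$, by (B) and (S.5). Using Hölder's inequality, each term is bounded by
$$2\ell_i\prod_l\int x^{m_l-2}d\nu\le C\ell_i\int x^{p-j}d\nu\le C\operatorname{tr}[(I+G^p)E_i^2].$$
Averaging over $\pi(t)$ bounds the conditional mean increment by $C\rho_t\Psi$. Thus $\exp(-C\sum_{j\le t}\rho_j)\Psi_t$ is a nonnegative supermartingale.

Write $x=(n-t+1)/n$. The numerator of $\rho_t$ is at most $K$. Taking traces bounds its mean by $2dx$. When $x\le d^{-\sqrt{\ell_0}}$, (C) bounds its mean by $C\sqrt{\ell_0}$. Sum separately over $x>d^{-\sqrt{\ell_0}}$, over $x<1/d$, and over the range between. This gives
$$\mathbb E\sum_t\rho_t\le C\sqrt{\ell_0}\log d.$$
Now use Markov's inequality and the maximal inequality. For small $\ell_0$, with probability at least $1-\tau/2$, we have $\sum_t\rho_t\le\log d$ and $\max_t\Psi_t\le d^3$. The latter implies $\|G\|\le d^{1/10}$ at all times.

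*Step 4: conclusion.* On $\mathcal E$, summing (S.4) shows that at all times
$$W\succeq\Gamma^{-1}Q\Gamma^{-1}-\mathcal S(Q)-C(\delta+\sqrt{\ell_0})I\succeq I/(2K).$$
So on the event of Step 3, (A) always holds and only the indices in $\mathcal B$ are rejected. Let $M$ be the inverse of the final $G$. The norm bound follows by summing (S.4), and using (S.6) with Markov's inequality to restore the rejected terms. The diagonal bound follows from Step 2. ∎

We apply the proposition with $M$ close to
$$P(z)=\begin{pmatrix}I&-X\\-X^T&zI\end{pmatrix}.$$
Taking Schur complements gives two implications:
$$\begin{aligned}
0\prec M\preceq P(z)+o(1)\ &\Longrightarrow\ \lambda_{\max}\le z+o(1),\\
M\succeq P(z)-o(1)\text{ and $M$ has $d$ negative eigenvalues}\ &\Longrightarrow\ \lambda_{\min}\ge z-o(1).
\end{aligned} \tag{S.7}$$

## S3 Bucket loads

Assumption 1 holds throughout this section. The loads have a common distribution, with $\mathbb Ee^{tL_a}\le e^{\kappa(t)}$ for all real $t$.

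**Lemma S.1.** $\max_aL_a=(1+o(1))\theta$.

*Proof.* Let $t$ be the minimizer in (2), and fix $\tau\in(0,1/2)$. Chernoff's bound gives $k\Pr(L_a>(1+\tau)\theta)\le e^{-\tau t\theta}\le k^{-\tau}$.

For the lower bound, fix a bucket. Its load is $\sum\ell_i\beta_i$ over the indices of its block, where the $\beta_i$ are independent Bernoulli variables of mean $q=\zeta/k$. Put $x_i=e^{t\ell_i}$ and $f(x)=x\log x-x+1$. Stationarity in (2) gives
$$q\sum\ell_ix_i=\theta,\qquad q\sum f(x_i)=\log k.$$
The second identity shows that indices with $x_i>\sqrt k$ contribute $O(\ell)$ to the first.

For the other indices, change the mean of $\beta_i$ to $qy_i$, where $y_i=\tau+(1-\tau)x_i$. By convexity of $f$, the relative entropy of the new law is at most
$$\sum\frac{qf(y_i)}{1-qy_i}\le(1-\tau+o(1))\log k.$$
The new load has mean at least $(1-\tau)\theta-o(1)$, and variance at most $\ell$ times its mean. Since $\theta\ge d/k$, it exceeds $(1-2\tau)\theta$ whp. The entropy inequality then gives
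$$\Pr(L_a>(1-2\tau)\theta)\ge k^{-1+\tau-o(1)}.$$
Loads are negatively associated (Dubhashi and Ranjan, 1998). The probability that none exceeds $(1-2\tau)\theta$ is therefore at most $\exp(-k^{\tau-o(1)})$. ∎

The matrix $\Gamma$ must depend on the loads, while the buckets must remain unpredictable. We arrange both using the Laplace mechanism of Dwork et al. (2006).

Let the $\omega_a$ be independent with density $e^{-|x|}/2$, and reveal $L_a+\sigma\omega_a$ for every $a$. Changing one value $h(i)$ changes the likelihood by a factor of at most $e^{2\ell/\sigma}$. Thus, given the revealed values and all other buckets,
$$\Pr(h(i)=a\mid\cdots)\le e^{2\ell/\sigma}\zeta/k. \tag{S.8}$$
Write $\tilde L_a$ for the revealed values when $\sigma=\sqrt\ell/\log d$. Then $\max_a|\tilde L_a-L_a|=o(1)$, and the bound in (S.8) is $d^{-1+o(1)}$.

**Lemma S.2.** *If $\theta$ is bounded, and $f$ is bounded and continuous at $\alpha$, then*
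$$\sum_if(\tilde L_{h(i)})u_iu_i^T=f(\alpha)I+o(1).$$

*Proof.* Suppose $\theta\le K$, and put $t_0=K^{-1}\log k$. The minimizer in (2) is at least $t_0$, so convexity gives $\kappa(t_0)\le t_0\theta\le\log k$. For $|x|\le1$, the power series gives
$$\kappa(xt_0)-xt_0d/k\le x^2\log k.$$
Chernoff's bound then yields $\Pr(|L_a-d/k|>\tau)\le2k^{-\tau^2/(4K^2)}$ for small $\tau$.

Hence, for some $c>0$, the set $\{a:|\tilde L_a-\alpha|>2\tau\}$ whp has at most $k^{1-c}$ elements. Condition on $\tilde L$, and apply (S.8) and (S.2). The sum of $u_iu_i^T$ over indices sent to this set is $o(1)$. Let $\tau\downarrow0$. ∎

**Lemma S.3.** *The empirical spectrum of $X^TX$ converges in probability to the Marchenko-Pastur law. In particular, $\lambda_{\max}\ge(1+\sqrt\alpha)^2-o(1)$ and $\lambda_{\min}\le(1-\sqrt\alpha)^2+o(1)$.*

*Proof.* Use Lindeberg's method, as in Chatterjee (2006). Replace each $s_ie_{h(i)}$ by a Gaussian vector with the same covariance. This turns $X$ into a matrix of independent $N(0,1/k)$ entries. Each summand of $\mathbf X$ has rank two. For nonreal $z$, Taylor's theorem therefore bounds the total change in $\mathbb E\,d^{-1}\operatorname{tr}(\mathbf X-z)^{-1}$ by
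$$C_zd^{-1}\sum_i\ell_i^{3/2}\le C_z\sqrt\ell.$$
The Efron-Stein inequality bounds the variance of this normalized trace by $C_zd^{-2}\sum_i\ell_i=C_z/d$. ∎

## S4 Proof of Theorem 1

Passing to subsequences, assume that $\theta\to\theta_\infty\in[\alpha,\infty]$.

Suppose first that $\theta_\infty$ is finite. Fix $r$ with either $r>r_+(\theta_\infty)$ or $r<-\sqrt\alpha$. Put
$$\xi=\frac1{r+\alpha},\qquad \eta(x)=\frac1{1-\xi x},\qquad z=\frac1\xi+\eta(\alpha)=1+\alpha+r+\frac\alpha r.$$
The function $\eta$ is positive and continuous on a neighbourhood of $[0,\theta_\infty]$, and $\xi\eta(\alpha)=1/r$. Choose $c>0$ with $\alpha+c<r^2$, and set
$$\Gamma=\operatorname{diag}\big(\eta(\tilde L_a)\big)\oplus\xi I,\qquad Q=\operatorname{diag}\big(\eta(\tilde L_a)^2(\tilde L_a+c)\big)\oplus I.$$
By (S.3) and Lemmas S.1 and S.2, $\mathcal S(I)$ is bounded whp, and
$$\begin{aligned}
\Gamma^{-1}+\mathcal S(\Gamma)&=I\oplus zI+o(1),\\
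\Gamma^{-1}Q\Gamma^{-1}-\mathcal S(Q)&=cI\oplus\xi^{-2}\Big(1-\frac{\alpha+c}{r^2}\Big)I+o(1).
\end{aligned}$$
Proposition S.1 applies conditionally on $\tilde L$. It gives $M=P(z)+o(1)$ with the inertia of $\Gamma$.

If $r<-\sqrt\alpha$, then $\xi<0$ and $M$ has $d$ negative eigenvalues. Use (S.7) and let $r\uparrow-\sqrt\alpha$. Together with Lemma S.3, this proves the claim about $\lambda_{\min}$.

If $r>r_+(\theta_\infty)$, then $M\succ0$. Letting $r\downarrow r_+(\theta_\infty)$ gives $\lambda_{\max}\le\Lambda_+(\theta_\infty)+o(1)$. When $\theta_\infty\le\alpha+\sqrt\alpha$, Lemma S.3 supplies the matching lower bound.

Otherwise, the diagonal estimate at the heaviest bucket gives $\|M^{-1}\|\ge\eta(\theta_\infty)-o(1)$. If $z\ge\lambda_{\max}$, the singular value decomposition shows that the least eigenvalue of $P(z)$ is at least $(z-\lambda_{\max})/(1+z)$. Therefore
$$\lambda_{\max}\ge z-\frac{1+z}{\eta(\theta_\infty)}-o(1).$$
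As $r\downarrow\theta_\infty-\alpha$, we have $\eta(\theta_\infty)\to\infty$. This gives the lower bound.

Finally, suppose $\theta\to\infty$. Divide each $u_i$ by $\sqrt\theta$ and each $\tilde L_a$ by $\theta$, so that the largest load tends to one. Use the same $\Gamma$ and $Q$, with any $\xi\in(0,1)$ and $c=1$. The lower right blocks of $\mathcal S(\Gamma)$ and $\mathcal S(Q)$ are now $O(1/\theta)$. Both preceding bounds therefore hold for $\lambda_{\max}/\theta$, with $z=1/\xi$ and with $\eta(1)$ in place of $\eta(\theta_\infty)$. Letting $\xi\uparrow1$ gives $\lambda_{\max}/\theta=1+o(1)$. Since $\Lambda_+(\theta)\sim\theta$, the proof is complete. ∎

## S5 Proof of Theorem 2

The general upper bound is Lemma S.3. For the lower bound, continuity allows us to enlarge $b$ slightly. We may thus assume $b>0$ and let $\ell$ denote the upper bound $(b/\log d)^{1/2}$. Inequalities (S.1), (S.2) and (S.8) remain valid. Write $\vartheta=\vartheta(b)$.

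*Step 1: the loads seen by each direction.* Define
$$Z=\sum_i|L_{h(i)}-\alpha|\,u_iu_i^T.$$
We claim that for each $\tau>0$ there is $c>0$ such that, whp,
$$\|Z\|\le\vartheta-\alpha+\tau,\qquad \#\{\text{eigenvalues of $Z$ above }\tau\}\le d^{1-c}. \tag{S.9}$$

Define $Z'$ in the same way from $L_a'=L_a+\ell^{3/2}\omega_a'$, using fresh Laplace variables. Put $Y_a=\sum_{h(i)=a}u_iu_i^T$. By (S.2), $\max_a\|Y_a\|\le4\ell$ whp. Also $\log\mathbb Ee^{y|\omega'_a|}\le2y$ for $0\le y\le1/2$. Applying (T) to $|\omega_a'|Y_a/(8\ell)$, conditionally on $h$, gives whp
$$\|Z-Z'\|\le\ell^{3/2}\Big\|\sum_a|\omega_a'|Y_a\Big\|\le\ell^{3/2}(2+16\ell\log d)\to0.$$

Fix $\mu>0$ and put $\psi=\alpha(e^\mu-1-\mu)$. Convexity gives $\kappa(\pm\mu/\ell)\le(d/k)(e^{\pm\mu}-1)/\ell$. By Markov's inequality, whp
$$\frac1k\sum_ae^{\mu|L_a'-\alpha|/\ell}\le e^{(\psi+o(1))/\ell}.$$
Condition on $L'$. The factor $\zeta e^{2/\sqrt\ell}$ in (S.8) is $e^{o(1/\ell)}$. Hence (S.1) and Markov's inequality give, whp,
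$$\operatorname{tr}e^{\mu Z'/\ell^2}\le d^{1+\psi/b+o(1)}.$$
Take $\mu=\log(1+x/\alpha)$. Then $Z'$ has at most $d^{1-\phi(\alpha+x)/b+o(1)}$ eigenvalues above $x$. This proves (S.9).

*Step 2: conditioning.* Fix $r>r_-(\vartheta)$, and put
$$\xi=\frac1{r-\alpha},\qquad \eta(x)=\frac1{1+\xi x},\qquad z=\eta(\alpha)-\frac1\xi=1+\alpha-r-\frac\alpha r.$$
The choice of $r$ ensures that $\eta(\vartheta)>z$ and $\xi^2\eta(\alpha)^2\alpha<1$. Choose $c_1>0$ so that $q(x)=\eta(x)^2(x+c_1)$ satisfies
$$\xi^2(q(\alpha)+c_1)<1. \tag{S.10}$$
Now fix a small $\tau>0$. Constants in $O(\tau)$ do not depend on $\tau$.

Round $\tilde L_a$ up to a multiple $\bar L_a$ of $\tau$. Call the buckets in one block with a common value of $\bar L_a$ a *cell*. Retain a cell if that value is at most $1/\tau$ and the cell has at least $kd^{-\ell^{1/4}}$ buckets. Delete all other rows of $X$, together with their indices. This can only decrease $\lambda_{\min}$.

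There are at most $\zeta(\tau^{-2}+1)$ cells deleted solely for being small, whp. Given $\tilde L$, (S.8) bounds the conditional probability of hitting them by $d^{-\ell^{1/4}/2}$. By (S.2), their indices contribute $o(1)$ to $\sum u_iu_i^T$.

Let $\mathcal Z$ record $\tilde L$ and the cell containing each $h(i)$. The likelihood comparison behind (S.8) applies within a cell. For retained $i$, it gives
$$\Pr(h(i)=a\mid\mathcal Z,\ h(j),\,j\ne i)\le d^{2\sqrt\ell+\ell^{1/4}}/k=d^{-1+o(1)}. \tag{S.11}$$

*Step 3: choice of $\Gamma$ and $Q$.* The matrices
$$B=\sum_{i\text{ retained}}\eta(\bar L_{h(i)})u_iu_i^T,\qquad F=\sum_{i\text{ retained}}q(\bar L_{h(i)})u_iu_i^T$$
are $\mathcal Z$-measurable. Since $\eta$ is Lipschitz and $\eta(1/\tau)=O(\tau)$, whp
$$B=\sum_{\text{all }i}\eta(L_{h(i)})u_iu_i^T+O(\tau).$$
As $\eta$ is convex and decreasing, for $x\ge\alpha$ we obtain
$$B\succeq\eta(x)I-|\eta'(x)|\{Z-(x-\alpha)I\}-O(\tau)I.$$
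Apply (S.9). The choice $x=\vartheta$ gives $B\succeq(\eta(\vartheta)-O(\tau))I$. The choice $x=\alpha$ shows that at most $d^{1-c}$ eigenvalues of $B$ lie below some deterministic $\eta_0=\eta(\alpha)-O(\tau)$.

The function $q$ is nonnegative, bounded and Lipschitz. So (S.9) also shows that at most $d^{1-c}$ eigenvalues of $F$ exceed $q(\alpha)+O(\tau)$.

Put $z'=\eta_0-1/\xi=z-O(\tau)$. Using functional calculus, define
$$\Xi=(\min(B,\eta_0)-z'I)^{-1},\qquad Q_2=\Xi(F+c_1I)\Xi.$$
For small $\tau$ these matrices are bounded, because $\eta(\vartheta)>z$. Moreover, $\Xi-\xi I$ is positive semidefinite of rank at most $d^{1-c}$. By (S.10) and the min-max principle, $Q_2$ has at most $2d^{1-c}$ eigenvalues above one. There is therefore a $\mathcal Z$-measurable projection $\Pi$, of rank at most $3d^{1-c}$, with
$$\xi I\preceq\Xi\preceq\xi I+C\Pi,\qquad Q_2\preceq I+C\Pi.$$

For a retained bucket, put $T_a=\sum_{h(i)=a}\|\Pi u_i\|^2$. With $y=(c/2)\log d$, (S.11) gives
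$$\mathbb E[e^{yT_a/\ell}\mid\mathcal Z]\le\exp\big(d^{-1+o(1)}e^y\operatorname{rank}(\Pi)/\ell\big)\le2.$$
Hence $\max_aT_a=o(1)$. On the retained rows, take
$$\Gamma=\operatorname{diag}\big(\eta(\bar L_a)\big)\oplus(-\Xi),\qquad Q=\operatorname{diag}\big(q(\bar L_a)\big)\oplus Q_2.$$
We have $L_a\le\bar L_a+o(1)\le1/\tau+o(1)$. By (S.3), $\mathcal S(I)$ is bounded, and
$$\Gamma^{-1}Q\Gamma^{-1}-\mathcal S(Q)\succeq(c_1-o(1))I,\qquad \Gamma^{-1}+\mathcal S(\Gamma)\succeq I\oplus z'I-o(1).$$
Apply Proposition S.1 conditionally on $\mathcal Z$, followed by (S.7). This gives $\lambda_{\min}\ge z-O(\tau)-o(1)$. Let $\tau\downarrow0$ and then $r\downarrow r_-(\vartheta)$.

*Step 4: sharpness.* Consider the replicated identity, and let $D=R\zeta\to\infty$ with $(\log d)/D^2\to b$. Only the case $b>b_-$ remains. The matrix $\sqrt D\,X$ is the signed adjacency matrix of a bipartite multigraph in which every column has degree $D$.

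Fix $x>\alpha$ with $b_-<\phi(x)<b$, a number $\alpha'\in(0,\alpha)$, and an integer $T$. Set aside $\lfloor d/\log d\rfloor$ columns, and expose the others. Call a bucket *good* if:

- its degree is $\lceil xD\rceil$;
- its ball of radius $2T$ is a tree;
- all other buckets in the interior of that ball have degree between $\alpha'D+2$ and $D$.

By Stirling's formula, the first condition has probability $e^{-(\phi(x)+o(1))D}$. Given this condition, explore the ball until a violation occurs. At most $O(D^{2T})$ vertices are visited. Each produces a bad degree or closes a cycle with probability at most $e^{-cD}+d^{-1+o(1)}$. The other two conditions therefore hold with conditional probability $1-o(1)$.

Each block thus has $d^{1-o(1)}$ good buckets in expectation. All degrees are at most $\log^2d$, except with superpolynomially small probability. Resampling one edge then changes only $(\log d)^{O(1)}$ balls, so the Efron-Stein inequality bounds the variance by $d^{1+o(1)}$. Whp, a fraction $e^{-(\phi(x)+o(1))D}$ of every block is good, and each ball meets only $(\log d)^{O(1)}$ others.

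Given such a graph, each reserved column independently hits $D$ good buckets with disjoint balls with probability
$$e^{-(\phi(x)+o(1))D^2}\ge d^{-1+c'},\qquad c'>0.$$
Whp some reserved column does so. Root a tree at that column. Keep all children of its neighbouring buckets, and $\lfloor\alpha'D\rfloor$ children of each deeper interior bucket. Since this is a tree, changing signs of rows and columns makes its edges positive.

Let $v_0,\dots,v_T$ and $f_1,\dots,f_{T+1}$ be the normalized indicators of its column and bucket levels. Up to $o(1)$,
$$Xv_0=f_1,\qquad Xv_1=\sqrt x\,f_1+f_2,\qquad Xv_j=\sqrt{\alpha'}f_j+f_{j+1}\quad(j\ge2).$$
Let $\alpha'\uparrow\alpha$ and $T\to\infty$. Asymptotically, $\lambda_{\min}$ is at most the bottom of the spectrum of the infinite tridiagonal matrix with diagonal $(1,1+x,1+\alpha,1+\alpha,\dots)$ and off-diagonal $(\sqrt x,\sqrt\alpha,\sqrt\alpha,\dots)$.

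Put $r=r_-(x)>\sqrt\alpha$. Direct substitution shows that
$$w_0=-\frac{x-\alpha+r}{\sqrt x},\qquad w_j=\Big(-\frac{\sqrt\alpha}{r}\Big)^{j-1}\quad(j\ge1)$$
is a square-summable eigenvector with eigenvalue $\Lambda_-(x)$. Let $x\uparrow\vartheta(b)$. ∎

## S6 Proof of Theorem 3

Let $j_1,\dots,j_k$ be the sampled rows, and put $f_i=k^{-1/2}(H_{j_ai})_{a\le k}$. Then $X=\sum_is_if_iu_i^T$. Define
$$\mathbf N=k^{-1}H\operatorname{diag}(\ell_i)H^T,\qquad N=(\mathbf N_{j_aj_b})_{a,b}=\sum_i\ell_if_if_i^T.$$
The entries of $\mathbf N$ are bounded by $d/k$, with equality on the diagonal. Orthogonality gives $(k/n)\|\mathbf N\|\le\ell$ and $(k/n)\sum_{j'}\mathbf N_{jj'}^2\le\ell$.

*Step 1: structure of $N$.* Let $\delta=d^{-c}$, where $c>0$ and $(\gamma-2c)m>1$. Join $a\ne b$ when $|N_{ab}|>\delta$. Given $j_a$, this has probability at most $\ell/(k\delta^2)$. The expected number of trees on $m+1$ vertices is thus $O(k(\ell/\delta^2)^m)=o(1)$. Whp all components have at most $m$ vertices, and all but $o(k)$ vertices are isolated.

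Let $\mathbf N^\circ$ keep only the entries of absolute value at most $\delta$. The removed part has absolute row sums at most $n\ell/(k\delta)$, so $(k/n)\|\mathbf N^\circ\|\le2\ell/\delta$.

A matrix $Y$ with $k$ independent, identically distributed rows $y_a$ satisfies
$$\mathbb E\|Y\|^2\le C\Big(k\|\mathbb Ey_1y_1^T\|+\log k\ \mathbb E\max_a\|y_a\|^2\Big)$$
(Vershynin, 2010, Theorem 5.48). Take an independent sample $j'$, and apply this to $(\mathbf N^\circ_{j_aj_b'})$, first over $j$ and then over $j'$. Bernstein's inequality bounds the expected maximum squared row norm by $C(\ell+\delta^2\log k)$. The result is
$$\mathbb E\|(\mathbf N^\circ_{j_aj_b'})\|^2\le C(\ell^2/\delta^2+\ell\log k+\delta^2\log^2k)\to0.$$
The decoupling inequality of de la Peña (1992) bounds $\mathbb E\|(\mathbf N^\circ_{j_aj_b})\|$ by $C\,\mathbb E\|(\mathbf N^\circ_{j_aj'_b})\|+C\delta$.

So $N$ is within $o(1)$ of a matrix that is block diagonal over the components. Since each $f_i$ has entries $\pm k^{-1/2}$,
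$$\|N\|\le m\alpha+o(1),\qquad \max_i\|(N-\alpha I)f_i\|=o(1). \tag{S.12}$$

*Step 2: the free model.* Consider a symmetric series $B_0+\sum s_iB_i$ of dimension $O(d)$, with $\|\sum B_i^2\|$ bounded. Suppose $\max_i\|B_i\|$ and the norm of its entry covariance matrix are $O(d^{-c'})$ for some $c'>0$. Then its spectrum is within $o(1)$, in Hausdorff distance, of the spectrum obtained by replacing the signs with free semicircular variables. This is Theorem 2.2 of Bandeira et al. (2024), combined with the Brailovskaya-van Handel theorem stated there as Theorem 2.4.

Conditionally on the sampled rows, the covariance of $X$ has the same norm as
$$\big(\langle f_i,f_{i'}\rangle\langle u_i,u_{i'}\rangle\big)_{i,i'}=k^{-1}\sum_aD_aUU^TD_a,\qquad D_a=\operatorname{diag}(H_{j_ai})_i.$$
Over the sampled rows, this is a sum of independent positive semidefinite matrices of norm $1/k$, with mean $\operatorname{diag}(\ell_i)$. Its expected norm is $O(d^{-\gamma}+k^{-1}\log d)$, by the Chernoff bound with intrinsic dimension (Tropp, 2015, Theorem 7.2.1). So the free approximation applies whp. It also applies after deleting rows.

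*Step 3: the bounds.* Define $\mathcal S$ as before, with $f_i$ in place of $e_{h(i)}$. Lehner's formula implies $\mathbf X_{\rm free}\preceq\Gamma^{-1}+\mathcal S(\Gamma)$ for every $\Gamma\succ0$. Take $r>r_+(m\alpha)$, $\xi=1/(r+\alpha)$ and $\Gamma=(I-\xi N)^{-1}\oplus\xi I$. By (S.12),
$$\Gamma^{-1}+\mathcal S(\Gamma)=I\oplus zI+o(1),\qquad z=1+\alpha+r+\alpha/r.$$
Step 2 gives $P(z)\succeq-o(1)$. Letting $r\downarrow r_+(m\alpha)$ proves the upper bound.

For the lower bound, keep only the isolated rows. Then $\|f_i\|^2=1-o(1)$ and $\|N\|\le\alpha+o(1)$. Represent the semicircular variables as $l_i+l_i^*$, where $l_i^*l_{i'}=\delta_{ii'}$. This splits $X_{\rm free}=X_1+X_2$, with
$$X_1^*X_1=\sum_i\|f_i\|^2u_iu_i^T,\qquad X_2X_2^*=N.$$
The triangle inequality gives $X_{\rm free}^*X_{\rm free}\succeq(1-\sqrt\alpha)^2-o(1)$.

A number $x>-1$ is in the spectrum of $\mathbf X-(I\oplus0)$ exactly when $x(x+1)$ is in the spectrum of $X^*X$. This holds for both the matrix and its free model. Step 2 therefore transfers the bound to $\lambda_{\min}$.

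*Step 4: sharpness.* Let $n$ be a power of two in $[2d^{1+\gamma},4d^{1+\gamma})$, and let $U$ be Haar distributed. Its leverage scores are whp at most $d^{-\gamma}$. The matrix $HDU$ has the law of $G(G^TG/n)^{-1/2}$, where $G$ is standard Gaussian, and $G^TG/n=I+o(1)$.

Whp the sample contains $k-o(k)$ distinct rows. The expected number of $m$-fold repetitions has order $d^{1-(m-1)\gamma}\to\infty$, so a second moment bound shows that one occurs whp. Up to a factor $1+o(1)$, $\lambda_{\max}$ is then at least the top eigenvalue of $\Sigma+mgg^T/k$. Here $\Sigma$ is Wishart with $k-o(k)$ degrees of freedom and scale $I/k$, and $g$ is an independent standard Gaussian vector.

That eigenvalue is at least $(1+\sqrt\alpha)^2-o(1)$. For $r>\sqrt\alpha$ and $z=1+\alpha+r+\alpha/r$, the Marchenko-Pastur law gives
$$\frac mk\,g^T(zI-\Sigma)^{-1}g=\frac{m\alpha}{r+\alpha}+o(1).$$
So the eigenvalue exceeds $z$ whp whenever $r<m\alpha-\alpha$. Hence $\lambda_{\max}\ge\Lambda_+(m\alpha)-o(1)$. Fubini's theorem supplies a deterministic sequence of matrices $U$ with the same property. ∎
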